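# A Short Proof of the Low-Rank Estimation Bound for Markov Decision Process Transition Tensors via Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni, Duan, Dahleh, Wang and Zhang bounded the spectral-norm error of a low-Tucker-rank estimator of the transition tensor of a Markov decision process (MDP), computed from one trajectory. This paper gives a short, self-contained proof of their theorem, with the same estimator and constants. We compare the estimator with a random low-rank tensor, chosen so that the remaining noise is exactly a martingale. The argument uses two scalar exponential supermartingales and a union bound. It also yields a stronger bound, in which the mixing time affects only the required sample size and no logarithm of the sample size appears.

## 1. Introduction

Reinforcement learning in large spaces depends on compact descriptions of states and actions. Ni et al. (2023) obtain such descriptions from the Tucker factors of an estimated transition tensor. Their main theorem bounds the error of this estimate in tensor spectral norm, and their guarantees for embedding and clustering build on that analysis.

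The difficulty in the theorem is that samples from a single trajectory are dependent. The original proof compares two empirical moments, a third-order tensor and a covariance matrix, with their stationary values. For each one, it splits the trajectory into well-separated subsequences, applies the matrix Freedman inequality (Tropp, 2011), and bounds the bias left by incomplete mixing. A perturbation bound for the matrix inverse then joins the two estimates. We show that none of these steps is needed.

### 1.1 Our Approach

Let $\boldsymbol P$ be the transition tensor, $\bar{\boldsymbol F}$ the empirical third-order moment, and $\hat{\boldsymbol\Sigma}$ the empirical state covariance. The random tensor $\boldsymbol P\times_1\hat{\boldsymbol\Sigma}$ has two useful properties. It has low Tucker rank, so it is feasible in the program defining the estimator. Moreover, $\bar{\boldsymbol F}-\boldsymbol P\times_1\hat{\boldsymbol\Sigma}$ is an average of martingale differences, however slowly the chain mixes.

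Mixing is then needed only to show that $\hat{\boldsymbol\Sigma}$ is not too small and that the variance of the martingale is not too large. Both are constant-accuracy statements about time averages of nonnegative functions, and one scalar lemma covers them.

**Contributions** of this paper are:

- A proof of the theorem of Ni et al. that invokes no external concentration inequality and uses no subsampling, matrix concentration, or expansion of the inverse covariance.
- A sharper bound for the same estimator. The factor $\sqrt{t_{mix}}\log(n/t_{mix})$ and the term due to covariance estimation both disappear from the error.

### 1.2 Related Literature

The closest work is Ni et al. (2023), from which the model, the estimator and the use of nets are taken. It follows work on low-rank Markov chains by Zhang and Wang (2020) and Sun et al. (2019). We know of no other proof of its main theorem.

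Separating martingale noise from a coarse bound on the design is an established idea in least-squares estimation from dependent data. Simchowitz et al. (2018) used it for linear systems, and Ziemann and Tu (2022) used it to confine the mixing time to a burn-in condition. See Wolfer and Kontorovich (2021) for a related analysis of finite chains. Our observation is that this separation survives importance sampling and rank truncation in spectral norm.

Chernoff and Bernstein bounds in terms of the mixing time are known (Chung et al., 2012; Paulin, 2015), and Huang and Li (2024) gave an elementary Bernstein-type bound under a gap condition. Substituting such a result into the original argument would shorten it, but would keep the inverse perturbation step and the dependence of the rate on mixing.

Our Lemma 5 is a bound of this known type, and we prove it directly. The proof inserts a shifted solution of the Poisson equation into the martingale of Donsker and Varadhan (1975). Cerf (2022) used that martingale for finite-sample bounds. Glynn and Ormoneit (2002) used the Poisson equation for Hoeffding bounds, as did Kachaiev et al. (2026) for learning dynamical systems. Our other supermartingale is the standard one behind the scalar inequality of Freedman (1975).

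### 1.3 Markov Decision Process

Consider an MDP with state space $\mathcal S$, action space $\mathcal A$ and transition density $p(s'|s,a)$. A behavior policy $\bar\pi$ induces a Markov kernel $Q$ on $\mathcal S$ with invariant law $\xi$. Let $t_{mix}\ge1$ be any integer such that

$$\sup_{s}\|Q^{t_{mix}}(s,\cdot)-\xi\|_{TV}\le \tfrac14,\tag{1}$$

where $\|\mu-\nu\|_{TV}=\sup_E|\mu(E)-\nu(E)|$. The worst-case mixing time over all policies, which Ni et al. use, is one such integer. We write $\xi(g)=\int g\,d\xi$.

### 1.4 Tensor and Tucker Decomposition

The symbol $\circ$ denotes the outer product and $\times_k$ the mode-$k$ product. For example, $(\boldsymbol X\times_1\boldsymbol A)_{jkq}=\sum_{j'}\boldsymbol A_{jj'}\boldsymbol X_{j'kq}$. A tensor has Tucker rank at most $(r,l,m)$ if it equals $\boldsymbol C\times_1\boldsymbol U_1\times_2\boldsymbol U_2\times_3\boldsymbol U_3$ for some $\boldsymbol C\in\mathbb R^{r\times l\times m}$ and matrices $\boldsymbol U_k$. Its spectral norm is

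$$\|\boldsymbol X\|_\sigma=\max_{\|u\|=\|v\|=\|w\|=1}\langle\boldsymbol X,u\circ v\circ w\rangle .$$

For matrices, $\|\cdot\|_\sigma$ is the operator norm. Directly from these definitions, the map $\boldsymbol X\mapsto\boldsymbol X\times_1\boldsymbol A$ does not increase Tucker rank, and $\|\boldsymbol X\times_1\boldsymbol A\|_\sigma\le\|\boldsymbol A\|_\sigma\|\boldsymbol X\|_\sigma$.

## 2. A Martingale View of the Tensor Estimator

We work in the setting of Ni et al. The state and action kernel spaces $\mathcal H_S$ and $\mathcal H_A$ are spanned by features $\phi(s)\in\mathbb R^{d_S}$ and $\psi(a)\in\mathbb R^{d_A}$. The kernel diagonals $\|\phi(s)\|^2$ and $\|\psi(a)\|^2$ are at most $K_{max}$. The action features are orthonormal in $L^2(\eta)$ for a given probability density $\eta$ on $\mathcal A$.

**Assumption 1.** The transition operator has Tucker rank at most $(r,l,m)$. That is, there are $c_{ijk}\in\mathbb R$, $u_i,w_k\in\mathcal H_S$ and $v_j\in\mathcal H_A$ such that

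$$\mathbb E[f(s')\mid s,a]=\sum_{i=1}^r\sum_{j=1}^l\sum_{k=1}^m c_{ijk}\,u_i(s)\,v_j(a)\,\langle f,w_k\rangle_{\mathcal H_S}\qquad\text{for all }f\in\mathcal H_S .$$

**Assumption 2.** We observe one path $s_1,a_1,\dots,s_n,a_n,s_{n+1}$ under the known policy $\bar\pi$. The law of $s_1$ is arbitrary.

The target of estimation is the following tensor, introduced by Ni et al.

**Lemma 1 (Transition tensor).** *Under Assumption 1, some $\boldsymbol P\in\mathbb R^{d_S\times d_A\times d_S}$ of Tucker rank at most $(r,l,m)$ satisfies $\mathbb E[\phi(s')\mid s,a]=\boldsymbol P\times_1\phi(s)^\top\times_2\psi(a)^\top$ for all $s,a$.*

To define the estimator, put

$$\boldsymbol G_i=\frac{\eta(a_i)}{\bar\pi(a_i|s_i)}\,\phi(s_i)\circ\psi(a_i)\circ\phi(s_{i+1}),\qquad \bar{\boldsymbol F}=\frac1n\sum_{i=1}^n\boldsymbol G_i,\qquad \hat{\boldsymbol\Sigma}=\frac1n\sum_{i=1}^n\phi(s_i)\phi(s_i)^\top .$$

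Let $\hat{\boldsymbol F}$ be any minimizer of $\|\boldsymbol X-\bar{\boldsymbol F}\|_\sigma$ over tensors $\boldsymbol X$ of Tucker rank at most $(r,l,m)$, and set $\hat{\boldsymbol P}=\hat{\boldsymbol F}\times_1\hat{\boldsymbol\Sigma}^{-1}$. Let $\mathcal F_i$ be the $\sigma$-algebra generated by $s_1,a_1,\dots,a_{i-1},s_i$.

The bounds involve the following quantities:

$$\boldsymbol\Sigma=\mathbb E_\xi[\phi\phi^\top],\qquad \bar\mu=\big\|\mathbb E_\xi[\|\phi\|^2\phi\phi^\top]\big\|_\sigma,\qquad \kappa=\sup_{s,a}\frac{\eta(a)}{\bar\pi(a|s)}\ge1,$$

$$\bar\lambda=\sup_{\|u\|=\|v\|=\|w\|=1}\mathbb E\Big[\big(u^\top\phi(s)\big)^2\big(v^\top\psi(a)\big)^2\big(w^\top\phi(s')\big)^2\Big].$$

In the last expectation, $(s,a)\sim\xi\times\eta$ and $s'\sim p(\cdot|s,a)$. As the original statement requires, $\boldsymbol\Sigma$ is invertible, $\kappa<\infty$ and $\bar\lambda>0$.

**Lemma 2 (Reduction to a martingale).** *Under Assumptions 1–2, let*

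$$\boldsymbol M=\frac1n\sum_{i=1}^n\big(\boldsymbol G_i-\mathbb E[\boldsymbol G_i\mid\mathcal F_i]\big).$$

*Then $\boldsymbol M=\bar{\boldsymbol F}-\boldsymbol P\times_1\hat{\boldsymbol\Sigma}$. Whenever $\hat{\boldsymbol\Sigma}$ is invertible,*

$$\|\hat{\boldsymbol P}-\boldsymbol P\|_\sigma\le2\|\hat{\boldsymbol\Sigma}^{-1}\|_\sigma\|\boldsymbol M\|_\sigma .$$

## 3. Theoretical Guarantee

We first state the bound that the argument produces.

**Theorem 3 (Estimation rate free of the mixing time).** *Let Assumptions 1–2 hold. Fix $\delta\in(0,1)$ and put $D=\log(1/\delta)+5(d_S+d_A)$. If*

$$n\ge D\cdot\max\Big\{144\,t_{mix}K_{max}\|\boldsymbol\Sigma^{-1}\|_\sigma,\ \ \frac{144\,t_{mix}K_{max}^3}{\bar\lambda},\ \ \frac{\kappa K_{max}^3}{\bar\lambda}\Big\},\tag{2}$$

*then with probability at least $1-\delta$, the matrix $\hat{\boldsymbol\Sigma}$ is invertible and*

$$\|\hat{\boldsymbol P}-\boldsymbol P\|_\sigma\le36\,\|\boldsymbol\Sigma^{-1}\|_\sigma\sqrt{\frac{\kappa\bar\lambda D}{n}} .\tag{3}$$

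The original theorem follows by comparing constants.

**Theorem 4 (Main theorem of Ni et al., 2023, Section 3.2).** *Let Assumptions 1–2 hold and fix $\delta\in(0,1)$. If $n\ge2t_{mix}$ satisfies*

$$\frac{n/t_{mix}}{\log^2(n/t_{mix})}\ge1024\Big(\|\boldsymbol\Sigma^{-1}\|_\sigma^2\bar\mu+\frac{K_{max}^2}{\bar\mu}+\frac{\kappa K_{max}^3}{\bar\lambda}\Big)\Big(\log\frac{2t_{mix}}\delta+8(d_S+d_A)\Big),\tag{4}$$

*then with probability at least $1-\delta$,*

$$\|\hat{\boldsymbol P}-\boldsymbol P\|_\sigma\le256\,\|\boldsymbol\Sigma^{-1}\|_\sigma\sqrt{\frac{\bar\lambda\big(\log\frac{2t_{mix}}\delta+d_S+d_A\big)\big(\kappa+\bar\mu\|\boldsymbol\Sigma^{-1}\|_\sigma^2\big)}{(n/t_{mix})\log^{-2}(n/t_{mix})}} .\tag{5}$$

**The condition $n\ge2t_{mix}$.** This is implicit in the original, whose proof treats $n/t_{mix}$ as large. Since $\bar\lambda\le K_{max}^3$, the right side of (4) exceeds $2^{14}$. The condition therefore excludes only values of $n$ within two percent of $t_{mix}$, where (4) holds merely because the logarithm nearly vanishes.

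The conclusion can fail in that window. Take one action and two states with indicator features, and let the state switch with probability $\varepsilon$. As $\varepsilon\to0$ we have $t_{mix}\sim(\log2)/(2\varepsilon)$, and $n=t_{mix}+1$ eventually satisfies (4) with $\delta=1/2$. Yet with probability tending to $2^{-1/2}>\delta$, the path never switches and $\hat{\boldsymbol\Sigma}$ is singular.

**Weighted error.** The clustering analysis of Ni et al. also needs a weighted bound. The event in the proof of Theorem 3 gives $\|\boldsymbol\Sigma^{1/2}\hat{\boldsymbol\Sigma}^{-1}\|_\sigma\le2\|\boldsymbol\Sigma^{-1}\|_\sigma^{1/2}$. On that event, (7) below therefore also yields

$$\|(\hat{\boldsymbol P}-\boldsymbol P)\times_1\boldsymbol\Sigma^{1/2}\|_\sigma\le36\,\|\boldsymbol\Sigma^{-1}\|_\sigma^{1/2}\sqrt{\kappa\bar\lambda D/n}.$$

## Appendix

## A. Technical Lemmas

For a function $g$ on $\mathcal S$, write $\bar g=\frac1n\sum_{i=1}^ng(s_i)$. The first lemma is the only place where mixing is used.

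**Lemma 5 (Time averages).** *Let $g:\mathcal S\to[0,B]$ be measurable, with $B>0$ and $\xi(g)\le1$. For any law of $s_1$,*

$$\Pr\Big(|\bar g-\xi(g)|>\frac14\Big)\le3\exp\Big(-\frac{n}{144\,B\,t_{mix}}\Big).$$

The second is the standard net argument (Vershynin, 2018, Chapter 4).

**Lemma 6 (Nets).** *There are sets of unit vectors $\mathcal N_S\subset\mathbb R^{d_S}$ and $\mathcal N_A\subset\mathbb R^{d_A}$, of sizes at most $9^{d_S}$ and $9^{d_A}$, such that*

$$\|\boldsymbol A\|_\sigma\le2\max_{u\in\mathcal N_S}|u^\top\boldsymbol Au|,\qquad \|\boldsymbol X\|_\sigma\le4\max_{u,w\in\mathcal N_S,\ v\in\mathcal N_A}\langle\boldsymbol X,u\circ v\circ w\rangle$$

*for all symmetric $\boldsymbol A\in\mathbb R^{d_S\times d_S}$ and all $\boldsymbol X\in\mathbb R^{d_S\times d_A\times d_S}$.*

## B. Proofs

**Proof of Lemma 1.** Write $u_i=\alpha_i^\top\phi$ and $v_j=\beta_j^\top\psi$, and let $\zeta_k$ be the vector with entries $\langle\phi_q,w_k\rangle_{\mathcal H_S}$, $q\le d_S$. Applying Assumption 1 to each $f=\phi_q$ shows that $\boldsymbol P=\sum_{i,j,k}c_{ijk}\,\alpha_i\circ\beta_j\circ\zeta_k$ has the required properties. ∎

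**Proof of Lemma 2.** The importance weight changes the law of the action to $\eta$. Thus, for bounded $f$,

$$\mathbb E\Big[\frac{\eta(a_i)}{\bar\pi(a_i|s_i)}f(s_i,a_i,s_{i+1})\,\Big|\,\mathcal F_i\Big]=\iint f(s_i,a,s')\,\eta(a)\,p(s'|s_i,a)\,ds'\,da .\tag{6}$$

By (6), Lemma 1 and the orthonormality of $\psi$,

$$\mathbb E[\boldsymbol G_i\mid\mathcal F_i]_{jkq}=\phi_j(s_i)\sum_{j',k'}\boldsymbol P_{j'k'q}\,\phi_{j'}(s_i)\int\psi_k\psi_{k'}\,\eta\,da=\big(\boldsymbol P\times_1\phi(s_i)\phi(s_i)^\top\big)_{jkq}.$$

Averaging over $i$ gives $\boldsymbol M=\bar{\boldsymbol F}-\boldsymbol P\times_1\hat{\boldsymbol\Sigma}$.

The tensor $\boldsymbol P\times_1\hat{\boldsymbol\Sigma}$ has Tucker rank at most $(r,l,m)$, so the minimality of $\hat{\boldsymbol F}$ gives $\|\hat{\boldsymbol F}-\bar{\boldsymbol F}\|_\sigma\le\|\boldsymbol M\|_\sigma$. Hence

$$\hat{\boldsymbol P}-\boldsymbol P=(\hat{\boldsymbol F}-\bar{\boldsymbol F}+\boldsymbol M)\times_1\hat{\boldsymbol\Sigma}^{-1},\qquad\|\hat{\boldsymbol F}-\bar{\boldsymbol F}+\boldsymbol M\|_\sigma\le2\|\boldsymbol M\|_\sigma,\tag{7}$$

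and the claim follows. ∎

**Proof of Lemma 5.** Put $\gamma=\xi(g)\in[0,1]$ and $L=2Bt_{mix}$, and write $\operatorname{osc}f=\sup f-\inf f$. By (1), any two of the laws $Q^{t_{mix}}(s,\cdot)$ are within $1/2$ in total variation. So $Q^{t_{mix}}$ at least halves oscillations, while $Q$ never increases them. Since $\xi(Q^kg)=\gamma$,

$$|Q^kg-\gamma|\le\operatorname{osc}(Q^kg)\le B\,2^{-\lfloor k/t_{mix}\rfloor}.$$

Therefore $h_0=\sum_{k\ge0}(Q^kg-\gamma)$ converges uniformly, has oscillation at most $L$, and solves $h_0-Qh_0=g-\gamma$.

Fix a sign and put $f=\pm(g-\gamma)$. Add a constant to $\pm h_0$ to obtain a function $h$ with values in $[8L,9L]$. Then

$$Qh=h-f\le h\,e^{-f/h}.$$

With $T_k=\sum_{i=1}^kf(s_i)/h(s_i)$, this says that $h(s_{k+1})e^{T_k}$, $k\ge0$, is a supermartingale. Consequently $\mathbb E\,e^{T_n}\le9/8$.

Now use $g\ge0$, $\gamma\ge0$ and $8L\le h\le9L$. For the plus sign, $\bar g>\gamma+1/4$ implies

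$$\frac{T_n}{n}\ge\frac{\bar g}{9L}-\frac{\gamma}{8L}\ge\frac{2-\gamma}{72L}\ge\frac1{72L}.$$

For the minus sign, $\bar g<\gamma-1/4$ implies

$$\frac{T_n}{n}\ge\frac{\gamma}{9L}-\frac{\bar g}{8L}\ge\frac{9/4-\gamma}{72L}\ge\frac1{72L}.$$

By Markov's inequality, each of the two events has probability at most $\frac98e^{-n/(72L)}$. ∎

**Proof of Lemma 6.** Take a maximal $1/4$-separated subset of the unit sphere in $\mathbb R^d$. The open balls of radius $1/8$ around its points are disjoint and lie in the ball of radius $9/8$, so it has at most $9^d$ points. By maximality, every unit vector is within $1/4$ of one of them.

Start from unit vectors attaining the norm, and replace the arguments of the form one at a time by nearest net points. Each replacement changes the value by at most a quarter of the norm. There are two replacements for $\boldsymbol A$ and three for $\boldsymbol X$. ∎

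**Proof of Theorem 3.**

**Step 1: The covariance.** For $u\in\mathcal N_S$, the function $(u^\top\boldsymbol\Sigma^{-1/2}\phi)^2$ has $\xi$-mean $1$ and values in $[0,K_{max}\|\boldsymbol\Sigma^{-1}\|_\sigma]$. By Lemma 5 and (2), except with probability $3e^{-D}$,

$$\big|u^\top(\boldsymbol\Sigma^{-1/2}\hat{\boldsymbol\Sigma}\boldsymbol\Sigma^{-1/2}-\boldsymbol I)u\big|\le\tfrac14 .\tag{8}$$

**Step 2: The martingale.** Fix $u,w\in\mathcal N_S$ and $v\in\mathcal N_A$. Put $X_i=\langle\boldsymbol G_i,u\circ v\circ w\rangle$ and

$$g(s)=\frac1{\bar\lambda}\iint\big(u^\top\phi(s)\big)^2\big(v^\top\psi(a)\big)^2\big(w^\top\phi(s')\big)^2\,\eta(a)\,p(s'|s,a)\,ds'\,da .$$

Then $0\le g\le K_{max}^3/\bar\lambda$ and $\xi(g)\le1$. By Lemma 5 and (2), we have $\bar g\le5/4$ except with probability $3e^{-D}$.

The importance weights are at most $\kappa$. Hence $|X_i|\le\kappa K_{max}^{3/2}$ and, by (6), $\mathbb E[X_i^2\mid\mathcal F_i]\le\kappa\bar\lambda\,g(s_i)$. Take $\theta=\sqrt{D/(n\kappa\bar\lambda)}$, so that $|\theta X_i|\le1$ by (2). Since $e^y\le1+y+y^2$ for $|y|\le1$,

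$$\mathbb E[e^{\theta X_i}\mid\mathcal F_i]\le\exp\Big(\theta\,\mathbb E[X_i\mid\mathcal F_i]+\frac Dn\,g(s_i)\Big).$$

Conditioning successively on $\mathcal F_n,\dots,\mathcal F_1$ gives

$$\mathbb E\exp\big(n\theta\langle\boldsymbol M,u\circ v\circ w\rangle-D\bar g\big)\le1 .$$

By Markov's inequality, the exponent exceeds $D$ with probability at most $e^{-D}$. Therefore, except with probability $4e^{-D}$,

$$\langle\boldsymbol M,u\circ v\circ w\rangle\le\frac{D(1+\bar g)}{n\theta}\le\frac94\sqrt{\frac{\kappa\bar\lambda D}{n}} .\tag{9}$$

**Step 3: The union bound.** The probability that (8) or (9) fails somewhere on the nets is at most

$$\big(3\cdot9^{d_S}+4\cdot9^{2d_S+d_A}\big)e^{-D}\le81^{d_S+d_A}e^{-D}\le\delta .$$

Suppose neither fails. Lemma 6 and (8) give $\hat{\boldsymbol\Sigma}\succeq\boldsymbol\Sigma/2$, so $\|\hat{\boldsymbol\Sigma}^{-1}\|_\sigma\le2\|\boldsymbol\Sigma^{-1}\|_\sigma$. Lemma 6 and (9) give $\|\boldsymbol M\|_\sigma\le9\sqrt{\kappa\bar\lambda D/n}$. Lemma 2 now yields (3). ∎

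**Proof of Theorem 4.** We have $\log(n/t_{mix})\ge\log2>1/2$. The arithmetic–geometric mean inequality gives

$$\|\boldsymbol\Sigma^{-1}\|_\sigma^2\bar\mu+K_{max}^2/\bar\mu\ge2K_{max}\|\boldsymbol\Sigma^{-1}\|_\sigma .$$

Thus (4) implies

$$n\ge256\,t_{mix}\big(2K_{max}\|\boldsymbol\Sigma^{-1}\|_\sigma+\kappa K_{max}^3/\bar\lambda\big)D,$$

which implies (2) because $\kappa\ge1$ and $t_{mix}\ge1$. So (3) holds with probability at least $1-\delta$. Finally,

$$D\le5\Big(\log\frac{2t_{mix}}{\delta}+d_S+d_A\Big)\qquad\text{and}\qquad36\sqrt5<128<256\sqrt{t_{mix}}\,\log(n/t_{mix}),$$

so the right side of (3) is at most the right side of (5). ∎
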